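# Dynamic Leader-Follower Consensus with Adversaries: The Exact Resilience of Dense Proximity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many adversaries a dense formation can withstand while it tracks a moving leader. Agents are spread uniformly in $\mathbb R^q$ and communicate within a fixed Euclidean range, and the neighborhood of every agent contains at most $f$ Byzantine agents. We prove that, in the dense limit, the largest $f$ for which the followers away from the boundary can track is a fraction $\rho_q$ of the neighborhood size. Here $\rho_2=\frac16+\frac{\sqrt3}{4\pi}\approx0.3045$, $\rho_3=\frac{11}{32}$, and $\rho_q\to\frac12$. Above this fraction, no deterministic algorithm without signatures succeeds. Below it, a relay algorithm whose number of hops depends only on $q$ succeeds for first-order and second-order agents, with error linear in the distance to the leader. In the plane, three hops and polynomial computation suffice, whereas the standard one-hop algorithms fail above the fraction $0.253$. Our results also close the gap between $0.23$ and $0.3$ that Bhandari and Vaidya left in 2005 for reliable broadcast in Euclidean radio grids.

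## 1 Introduction

A formation of robots must be able to follow its leader even when some members spread false information. A standard defense is the class of mean subsequence reduced (MSR) algorithms, in which agents discard extreme values (LeBlanc et al., 2013). Usevitch and Panagou (2020) and Rezaee et al. (2021) applied it to leader-follower consensus. Yuan and Ishii (2024, 2025) added multi-hop relays and characterized the graphs on which their algorithms succeed, the robust following graphs with $l$ hops.

These results leave open how many adversaries a formation can tolerate under the best possible algorithm, and how much of this tolerance is due to relays. The robust following condition concerns one family of algorithms. It also bounds the adversaries in $l$-hop neighborhoods, so the adversary becomes weaker as $l$ grows. This effect is large in spatial networks. In a dense planar formation, the condition with $l\ge2$ cannot accommodate evenly spread adversaries that make up more than about $1/8$ of the agents (Remark 1).

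For a constant reference, the problem is reliable broadcast, which Koo (2004) studied on a grid with transmission range $r$. Bhandari and Vaidya (2005, 2010) found the exact threshold for square neighborhoods, which is about one quarter of a neighborhood. For the Euclidean range, they argued that broadcast is possible with up to $0.23\pi r^2$ Byzantine nodes per neighborhood and impossible with about $0.3\pi r^2$. Their corresponding constants for crash faults are $0.46$ and $0.6$. Lu et al. (2024) report a protocol with improved tolerance, but we know of no work that determines either Euclidean threshold. On a general graph with known topology, broadcast is possible exactly when no two admissible adversary sets together form a cut (Pelc and Peleg, 2005; Pagourtzis et al., 2017). To obtain a number from this criterion, one must control cuts of every shape. Further results on geometric graphs are surveyed by Pirani et al. (2022).

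In this paper, we determine the threshold for dense Euclidean networks in every dimension. It equals
$$
\rho_q=\frac{\operatorname{vol}\{x\in\mathbb R^q:\ \|x\|\le1,\ 0\le x_1\le 1/2\}}{\operatorname{vol}\{x\in\mathbb R^q:\ \|x\|\le1\}}. \tag{1}
$$

Our contributions concern uniform networks with about $\Delta$ agents per neighborhood. The bound $f$ is imposed on every neighborhood, and tracking is required of the followers at least one range away from the boundary.

First, we show that tracking is possible for $f\le(\rho_q-o(1))\Delta$ and impossible for $f\ge(\rho_q+o(1))\Delta$ (Theorem 1). The impossibility uses the flat barrier of Koo and of Bhandari and Vaidya. The new part is that no barrier of any other shape is cheaper for the adversary. We prove this by sliding a ball until it sees equal volumes on the two sides of a barrier, and then lifting the ball to a sphere in $\mathbb R^{q+2}$. There the isoperimetric inequality gives exactly (1).

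Second, we quantify the role of relays. In the plane, three hops attain the threshold with polynomial computation, and followers at least two ranges from the leader need only two hops (Theorem 2). One-hop MSR algorithms tolerate a fraction of at most $0.253$ in the plane and $5/21$ in space. As $q$ grows, their tolerance tends to $0$ while the optimum tends to $1/2$ (Proposition 2).

We also treat second-order agents (Theorem 3) and determine both thresholds for the Euclidean grid up to a relative error $O(1/r)$ (Corollary 1).

Section 2 gives the model and the algorithm, and Section 3 contains the geometric argument. Sections 4 and 5 treat first-order and second-order multi-agent systems (MASs). Section 6 evaluates the bounds, and Section 7 lists the remaining questions.

## 2 Preliminaries and Problem Settings

### 2.1 Graph Notions

Let $B(c,a)$ be the closed Euclidean ball in $\mathbb R^q$ with center $c$ and radius $a$. Let $\mu$ be Lebesgue measure scaled so that $\mu(B(0,1))=1$. Constants in $O(\cdot)$ depend only on $q$.

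The finite node set $\mathcal V$ consists of a leader $d$ and followers. The nodes have distinct nominal positions $p_i\in\mathbb R^q$, with $p_d=0$. The *proximity graph* $\mathcal G$ joins nodes at distance at most $1$. We write $\mathcal N_i=\{j:\|p_j-p_i\|\le1\}$, which includes $i$. The followers in $\mathcal N_d$ are called *direct*.

**Definition 1** (Uniform networks). Let $0<h\le1/10$, $\Delta>0$ and $R\ge2$. The graph $\mathcal G$ is *$(h,\Delta)$-uniform with radius $R$* if there are pairwise disjoint Borel cells $Q_i\subseteq B(p_i,h)$, $i\in\mathcal V$, that cover $B(0,R+1)$ and satisfy
$$(1-h)/\Delta\le\mu(Q_i)\le(1+h)/\Delta .$$
A follower $i$ is *interior* if $\|p_i\|\le R$.

Throughout, $\mathcal G$ is such a network. We call $i$ the *owner* of the points of $Q_i$, and we put $Q(\mathcal Z)=\bigcup_{i\in\mathcal Z}Q_i$. For every compact set $X$,
$$
|\{i:p_i\in X\}|\le\frac{\Delta}{1-h}\,\mu\big(X+B(0,h)\big). \tag{2}
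$$
An interior follower has $(1+O(h))\Delta$ neighbors.

**Example 1.** A large box of the grid $\mathbb Z^q$ with range $r$, scaled by $1/r$, is uniform with cubic cells. Here $h=\sqrt q/(2r)$ and $\Delta=\omega_qr^q$, where $\omega_q$ is the ordinary volume of the unit ball.

Next, place $n$ followers independently and uniformly in a cube containing $B(0,R+1)$, with on average $\Delta\gg\log n$ per unit ball. Tile the cube by subcubes of diameter $h$ and divide each subcube equally among its nodes. By the Chernoff bound, the network is uniform with high probability for some $h=O((\log n/\Delta)^{1/(q+2)})$.

**Definition 2** ($f$-local sets). A set $\mathcal F\subseteq\mathcal V$ is *$f$-local* if $|\mathcal F\cap\mathcal N_w|\le f$ for every $w\in\mathcal V$.

A message is a pair consisting of a value in $\mathbb R\cup\{+\infty\}$ and a path. In each sampling period, node $i$ receives one message for each path of $1$ to $l$ hops that ends at $i$. A missing value is read as $+\infty$.

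### 2.2 System Model and Resilient Algorithm

Let $T$ be the sampling period. The state $x_i[k]\in\mathbb R$ is one coordinate of the displacement of agent $i$ from its nominal position. Different coordinates are treated separately, and $\mathcal G$ is fixed. The set of adversarial agents is $\mathcal A$, and all other agents are *normal*.

**Assumption 1.** The leader is normal, and the direct followers know its identity. It satisfies $|x_d[k+1]-x_d[k]|\le\bar vT$ for a known $\bar v>0$.

**Problem 1.** Find a deterministic distributed strategy and finite numbers $\bar\epsilon_i$ such that every normal interior follower satisfies
$$\limsup_{k\to\infty}|x_i[k]-x_d[k]|\le\bar\epsilon_i$$
for all admissible attacks, leader trajectories, disturbances and initial states.

The other followers still relay messages. They must be excluded from the requirement, since a follower on a flat boundary has only about $\Delta/2$ neighbors, which already limits $f$ to about $\Delta/4$.

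**Definition 3** (Certified messages). A set of messages received by $i$ is *certified* if no $f$-local subset of $\mathcal V\setminus\{i\}$ meets all of their paths.

This is the acceptance test of Pagourtzis et al. (2017). It takes the place of the minimum message cover used by Su and Vaidya (2017) and Yuan and Ishii (2025). A superset of a certified set is certified.

Each follower keeps an estimate $z_i[k]\in\mathbb R\cup\{+\infty\}$ with an arbitrary initial value. The leader uses $z_d[k]=x_d[k]$. Fix $\theta>\bar v$.

> **Algorithm 1** (normal follower $i$, time $k$)
>
> 1. *Exchange.* Send $z_i[k]$ along all paths of at most $l$ hops, and relay the messages of other agents.
> 2. *Remove small values.* If $i$ is direct, set $\phi_i[k]=x_d[k]$. Otherwise, let $\phi_i[k]$ be the smallest received value $y$ such that the messages with value at most $y$ are certified. If there is none, set $\phi_i[k]=+\infty$.
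> 3. *Update.* Set $z_i[k+1]=\phi_i[k]+\theta T$.

The one-sided update follows the idea of biased min-consensus (Zhang and Li, 2017).

### 2.3 Adversary Model

**Assumption 2.** The set $\mathcal A$ is $f$-local. Its members are Byzantine, so they may send arbitrary and different messages to different neighbors. Each agent knows which neighbor sent a given message. There are no digital signatures.

**Assumption 3.** Each normal agent knows $f$ and the topology within $l+1$ hops.

A message whose path contains only normal nodes carries the estimate of its first node. We assume nothing about any other message. Subsets of $f$-local sets are $f$-local, so Assumption 3 suffices to evaluate Definition 3.

**Remark 1.** Our adversary does not depend on $l$. If adversaries are evenly spread with fraction $\lambda$, an $l$-hop neighborhood far from the boundary contains about $\lambda l^q\Delta$ of them. The condition of Yuan and Ishii (2025, Lemma 3) requires degrees greater than twice this number. It therefore covers only $\lambda\le1/(2l^q)+o(1)$.

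**Remark 2.** Definition 2 bounds every neighborhood, as in Bhandari and Vaidya (2005). Many works, including Yuan and Ishii (2025), bound only the neighborhoods of normal agents. Our negative results hold unchanged under that convention. By (2), the positive results lose only $O(h\Delta)$ in $f$ if every adversary has a normal agent within distance $O(h)$. We do not determine the threshold when adversaries may fill a whole region and exceed the bound inside it.

## 3 Traversable Graphs

This section introduces the graph property used by Algorithm 1 and proves that uniform networks have it up to the fraction $\rho_q$. For $0<\delta\le1$, the *layer* of node $i$ is $n_i=\lceil\|p_i\|/\delta\rceil$.

**Definition 4** (Traversable graphs). The graph $\mathcal G$ is *$(f,\delta)$-traversable with $l$ hops* if the following holds for every interior non-direct follower $i$ and all $f$-local sets $\mathcal F,\mathcal F'$ not containing $i$. Some path of at most $l$ hops leads from a node $j$ with $n_j<n_i$ to $i$ and avoids $\mathcal F\cup\mathcal F'$.

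The central slab $\{|x_1|\le1/2\}$ occupies the fraction $2\rho_q$ of the unit ball. Our first lemma shows that no other gap of width $1$ between two sets of equal volume is smaller.

We use two classical facts about the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^{q+2}$.

* *Archimedes' theorem.* Its projection onto the first $q$ coordinates is uniform on $B(0,1)$. Indeed, for the sphere in $\mathbb R^m$ the projected density is proportional to $(1-\|x\|^2)^{(m-q-2)/2}$.
* *Lévy's isoperimetric inequality* (Ledoux, 2001, Chapter 2). Suppose a Borel subset of $\mathbb S$ has at least the measure of a cap of geodesic radius $\beta>0$. Then its geodesic $\gamma$-neighborhood has at least the measure of a cap of radius $\beta+\gamma$.

**Lemma 1.** Let $X,Y\subseteq B(c,a)$ be Borel sets with $\mu(X)=\mu(Y)$ and $\|x-y\|\ge a$ for all $x\in X$, $y\in Y$. Then
$$\mu\big(B(c,a)\setminus(X\cup Y)\big)\ge2\rho_qa^q .$$

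**Proof:** By scaling, let $c=0$ and $a=1$. We must show that $\mu(X)\le1/2-\rho_q$. Let $\tilde X,\tilde Y\subseteq\mathbb S$ be the preimages of $X,Y$ under the projection. Both have measure $\mu(X)$. The spherical cap $\{y_1\ge1/2\}$ has geodesic radius $\pi/3$, and by (1) its measure is $1/2-\rho_q$.

Suppose $\mu(X)>1/2-\rho_q$. Then, for some $\eta\in(0,\pi/6)$, both preimages have at least the measure of a cap of radius $\pi/3+2\eta$. By Lévy's inequality, their $(\pi/6-\eta)$-neighborhoods have measure greater than $1/2$, so these neighborhoods intersect.

Hence some points of $\tilde X$ and $\tilde Y$ have geodesic distance less than $\pi/3$, and thus Euclidean distance less than $1$. Projection does not increase distances, which contradicts the hypothesis. ∎

The next lemma finds a ball in which the two volumes are equal.

**Lemma 2.** Let $0<a\le1-2h$, and let $s,t\in B(0,R)$ satisfy $\|s-t\|\le2$. Suppose $\mathcal Z\subseteq\mathcal V$ satisfies
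$$
\mu\big(Q(\mathcal Z)\cap B(c,a)\big)<2\rho_qa^q\quad\text{for all }c\text{ on the segment }[s,t]. \tag{3}
$$
Then there are nodes $j_0,\dots,j_m\notin\mathcal Z$ such that

1. $\|p_{j_0}-s\|\le a+h$ and $\|p_{j_m}-t\|\le a+h$;
2. consecutive nodes are at distance at most $\tau=a+2h$;
3. $m+1\le2(1+4/\tau)^q$.

**Proof:** Let $\mathcal U$ be the set of nodes outside $\mathcal Z$ that lie within $a+h$ of $[s,t]$. Link two nodes of $\mathcal U$ if their distance is at most $\tau$. Let $\mathcal S$ be the union of the components that contain a node within $a+h$ of $s$.

Suppose no node of $\mathcal S$ lies within $a+h$ of $t$. Put $X=Q(\mathcal S)$ and $Y=Q(\mathcal U\setminus\mathcal S)$. Points of $X$ and points of $Y$ are more than $\tau-2h=a$ apart. The function
$$g(c)=\mu(X\cap B(c,a))-\mu(Y\cap B(c,a))$$
is continuous. Since $Y$ misses $B(s,a)$ and $X$ misses $B(t,a)$, we have $g(s)\ge0\ge g(t)$. Thus $g(c)=0$ for some $c\in[s,t]$.

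Every point of $B(c,a)$ has an owner, and this owner lies in $\mathcal U\cup\mathcal Z$. Therefore $B(c,a)\setminus(X\cup Y)\subseteq Q(\mathcal Z)$. Lemma 1, applied to $X\cap B(c,a)$ and $Y\cap B(c,a)$, now contradicts (3).

So $\mathcal U$ contains a sequence with properties 1 and 2. Take a shortest one. Its even-indexed nodes are pairwise more than $\tau$ apart, and they lie within distance $2$ of the midpoint of $[s,t]$. The balls of radius $\tau/2$ around them are disjoint and lie in a ball of radius $2+\tau/2$. There are thus at most $(1+4/\tau)^q$ such nodes, which gives property 3. ∎

**Proposition 1.** If
$$
f<\rho_q\Delta\,\frac{(1-2h)^q}{1+h}, \tag{4}
$$
then $\mathcal G$ is $(f,1)$-traversable with $2\cdot5^q$ hops.

**Proof:** Let $i,\mathcal F,\mathcal F'$ be as in Definition 4, so that $n_i\ge2$. Set $a=1-2h$, $\mathcal Z=\mathcal F\cup\mathcal F'$, and
$$
s=(n_i-2)\,p_i/\|p_i\|,\qquad t=p_i . \tag{5}
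$$
For $c\in[s,t]$, let $w$ be the owner of $c$. Every node whose cell meets $B(c,a)$ lies within $a+2h=1$ of $p_w$. At most $2f$ of these nodes belong to $\mathcal Z$. Hence the left side of (3) is at most $2f(1+h)/\Delta$, and (4) implies (3).

Lemma 2 gives a path of $\mathcal G$ that avoids $\mathcal Z$ and has at most $2\cdot5^q$ nodes. It starts in $B(s,1)\subseteq B(0,n_i-1)$ and ends in $\mathcal N_i$. If the path visits $i$, stop it there. Otherwise append $i$. ∎

For the negative results, we need to divide a node set evenly.

**Lemma 3.** For every $\mathcal X\subseteq\mathcal V$ and $\lambda\in[0,1]$, there is $\mathcal F\subseteq\mathcal X$ such that
$$|\mathcal F\cap\mathcal N_w|=\lambda|\mathcal X\cap\mathcal N_w|+O(h\Delta)\quad\text{for all }w\in\mathcal V .$$

**Proof:** Partition space into columns parallel to the first axis, whose cross sections are cubes of side $h$. In each column, order the nodes of $\mathcal X$ by their first coordinate. Put the $\nu$-th node in $\mathcal F$ if $\lfloor\lambda\nu\rfloor>\lfloor\lambda(\nu-1)\rfloor$. In any run of consecutive nodes, the number selected differs from $\lambda$ times the length of the run by at most $1$.

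Project each node onto the center line of its column. In each column, the nodes whose projections lie in $B(p_w,1)$ form a run, and only $O(h^{1-q})$ columns contribute. Projection changes membership in the ball only for nodes within $\sqrt q\,h$ of its boundary. By (2), there are $O(h\Delta)$ such nodes. Finally, $h^{1-q}=O(h\Delta)$ because $(1-h)/\Delta\le\mu(Q_i)\le h^q$. ∎

## 4 Resilience Threshold for First-Order MASs

In this section, the followers obey
$$x_i[k+1]=x_i[k]+Tu_i[k]+T\sigma_i[k],\qquad|\sigma_i[k]|\le\bar\sigma,$$
where $u_i$ is the input and $\sigma_i$ is a disturbance.

**Update Rule 1.** Fix $\theta>\bar v+\bar\sigma$. Each normal follower runs Algorithm 1. Its input $u_i[k]$ is $(z_i[k]-x_i[k])/T$ clipped to $[-\theta,\theta]$, or $0$ if $z_i[k]=+\infty$.

### 4.1 Convergence Analysis

The following theorem is our main result.

**Theorem 1.** There is a constant $C_q$ such that the following holds for every $(h,\Delta)$-uniform network in $\mathbb R^q$ under Assumptions 1–3.

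**(a)** If $f\ge(\rho_q+C_qh)\Delta$, then no deterministic strategy solves Problem 1. This remains true with unlimited memory, unlimited relaying and knowledge of all nominal positions.

**(b)** If (4) holds, and in particular if $f\le(\rho_q-(q+1)h)\Delta$, then Update Rule 1 with $l=2\cdot5^q$ solves Problem 1. After finitely many steps, every normal interior follower satisfies
$$
|x_i[k]-x_d[k]|\le\big(2\lceil\|p_i\|/\delta\rceil+1\big)\theta T \tag{6}
$$
with $\delta=1$.

**Proof:** *(Necessity)* Let $\mathcal X$ be the set of nodes with first coordinate in $(0,1]$, and let $\mathcal S$ be the set of nodes with first coordinate greater than $1$. All neighbors of $\mathcal S$ lie in $\mathcal S\cup\mathcal X$. The owner of $(3/2,0,\dots,0)$ is an interior follower in $\mathcal S$.

The cross sections of a ball shrink away from its center. So the central slab has the largest intersection with the ball among all slabs of the same width. By (2), $|\mathcal X\cap\mathcal N_w|\le(2\rho_q+O(h))\Delta$ for every $w$. For suitable $C_q$, Lemma 3 with $\lambda=1/2$ therefore partitions $\mathcal X$ into two $f$-local sets $\mathcal F^+$ and $\mathcal F^-$.

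We now apply the two-execution argument of Dolev (1982). In execution $E^\pm$, the leader follows $x_d[k]=\pm\bar vTk$ and the adversary set is $\mathcal F^\pm$. The followers have the same initial states in both executions, and the disturbances are zero. Each node of $\mathcal X$ is normal in exactly one execution. In the other, it sends the messages that it sends when normal. This defines both executions by induction on the communication rounds.

The nodes of $\mathcal X$ then send the same messages in both executions. Hence every $i\in\mathcal S$ has the same trajectory in both. Its two tracking errors sum to at least $2\bar vTk$, so one of them is unbounded.

*(Sufficiency)* By Proposition 1, it suffices to prove (6) for an $(f,\delta)$-traversable graph with $l$ hops. We do so in three steps.

**Step 1:** We establish two bounds on $\phi_i[k]$. Every normal follower satisfies
$$
\phi_i[k]\ge\min\{z_j[k]:j\text{ normal}\}, \tag{7}
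$$
and every normal interior follower satisfies
$$
\phi_i[k]\le\max\{z_j[k]:j\text{ normal},\ n_j<n_i\}. \tag{8}
$$
Both are clear for direct followers, so let $i$ be non-direct.

The set $\mathcal A$ is $f$-local. Hence each certified set contains a message whose path avoids $\mathcal A$. That message carries a normal estimate, which proves (7).

For (8), consider the messages whose paths avoid $\mathcal A$ and start in a lower layer. They are certified, by Definition 4 with $\mathcal F=\mathcal A$. Their values are at most the right side of (8), which proves the bound.

**Step 2:** We bound $e_i[k]=z_i[k]-x_d[k]$. Let $\underline e[k]\le0$ be the minimum of $e_j[k]$ over all normal agents, including the leader. By (7),
$$\underline e[k+1]\ge\min\{0,\ \underline e[k]+(\theta-\bar v)T\}.$$
So $\underline e[k]=0$ after finitely many steps.

By (8), a normal interior follower satisfies
$$e_i[k+1]\le\max\{e_j[k]:j\text{ normal},\ n_j<n_i\}+(\theta+\bar v)T .$$
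Layer $0$ consists of the leader, and every follower in a lower layer than $i$ is interior. Induction on the layer gives $e_i[k]\le2n_i\theta T$ for $k\ge n_i$. Thus, for all large $k$,
$$
e_i[k]\in I_i:=[0,\,2n_i\theta T]. \tag{9}
$$

**Step 3:** Let $D[k]$ be the distance from $x_i[k]-x_d[k]$ to $I_i$. The input either moves $x_i$ to $z_i[k]$ or moves it by $\theta T$ toward $z_i[k]$. Once (9) holds, we therefore have
$$D[k+1]\le\max\{D[k]-\theta T,\,0\}+(\bar v+\bar\sigma)T .$$
Since $\theta>\bar v+\bar\sigma$, we get $D[k]\le\theta T$ for all large $k$. This proves (6). ∎

Steps 2 and 3 use only (7) and (8). They apply to any rule for computing $\phi_i[k]$ that has these two properties.

### 4.2 The Number of Hops

We first show that relays are needed. In an $(f+1)$-robust following graph with one hop, the following holds for every $f$-local set $\mathcal F$ of followers. Each nonempty set $\mathcal S$ of non-direct followers outside $\mathcal F$ contains a node with more than $f$ neighbors outside $\mathcal S\cup\mathcal F$. This condition is necessary for the one-hop MSR algorithm of Yuan and Ishii (2025). It is also necessary for the certified propagation algorithm (Tseng et al., 2015).

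**Proposition 2.** Let $\lambda_q=(1-2\rho_q)/(2-2\rho_q)$. There is a constant $C_q'$ such that the one-hop condition fails whenever $f\ge(\lambda_q+C_q'h)\Delta$. For $q=2$, it also fails whenever $f\ge(0.253+C_2'h)\Delta$. In both cases, the violating set $\mathcal S$ contains an interior follower.

**Proof:** Let $\mathcal S$ be the set of all non-direct followers. Choose $\mathcal F$ among the direct followers by Lemma 3 with $\lambda=\lambda_q$. It has at most $(\lambda_q+O(h))\Delta$ nodes in each neighborhood.

Two unit balls whose centers are at least $1$ apart meet in measure at most $1-2\rho_q$. Moreover, $(1-\lambda_q)(1-2\rho_q)=\lambda_q$. So each node of $\mathcal S$ has at most $(\lambda_q+O(h))\Delta$ neighbors outside $\mathcal S\cup\mathcal F$.

For $q=2$, let $\mathcal F$ and $\mathcal S$ instead be the sets of nodes with first coordinate in $(0.6,1]$ and in $(1,\infty)$, respectively. The part of the unit disk with $0\le x_1\le y$ has measure $J(y)=(y\sqrt{1-y^2}+\arcsin y)/\pi$. Up to $O(h\Delta)$, the two counts above are now at most $2J(0.2)\Delta$ and $(1/2-J(0.4))\Delta$. Both are less than $0.253\Delta$. ∎

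In the plane, a few hops recover the full threshold. The reason is an explicit routing that uses every point of the slab.

**Lemma 4.** Let $q=2$ and $h\le\delta<1/3$, and let $i$ be an interior non-direct follower. There are a node $w\in\mathcal N_i$ and nonnegative weights on a family of paths of at most three hops ending at $i$, such that

1. each path lies in $\mathcal N_w$ and starts at a node $j$ with $\|p_j\|\le\|p_i\|-\delta$;
2. the total weight through each node other than $i$ is at most $1$;
3. the total weight is $2\rho_2\Delta(1-3\delta)^2/(1+h)$.

If $\|p_i\|\ge2$, the paths can be chosen with at most two hops.

**Proof:** **Step 1:** We construct the routing in the unit disk. Let $s=(-1/2,0)$ and $t=(1/2,0)$. Let $\Sigma$, $K^+$ and $K^-$ be the parts of the disk where $|x_1|<1/2$, $x_1>1/2$ and $x_1<-1/2$, respectively. From $\|x-t\|^2=\|x\|^2-x_1+1/4$, we see that $K^+\subseteq B(t,1)$ and that
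$$
x\in\Sigma\setminus B(t,1)\quad\Longrightarrow\quad x_1<\|x\|^2-3/4 . \tag{10}
$$

For $x\in\Sigma\cap B(t,1)$, put $\psi^+(x)=x$. Now let $x\in\Sigma\setminus B(t,1)$ lie in the upper half-plane, with polar coordinates $(r,\beta)$. Then $1/2<r\le1$. With $\gamma=\arcsin(1/(2r))$, membership in $\Sigma$ means $|\beta-\pi/2|<\gamma$. Define $\psi^+(x)$ to be the point with polar coordinates $(r,\beta-2\gamma)$. Its distance from $x$ is $2r\sin\gamma=1$.

By (10), $\cos\beta<r-3/(4r)$. On the other hand,
$$\cos2\gamma-\Big(r-\frac3{4r}\Big)=\frac{(2r-1)(2+r-2r^2)}{4r^2}\ge0 .$$
Hence $0<\beta-2\gamma<\pi/2-\gamma$, so $\psi^+(x)$ lies in the upper half of $K^+$. Define $\psi^+$ on the lower half-plane by reflection.

In each half-plane, this map shifts the angle by an amount that depends only on $r$. It therefore maps $\Sigma\setminus B(t,1)$ injectively into $K^+$ and preserves area. Define $\psi^-$ symmetrically, using $s$ and $K^-$.

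For each $x\in\Sigma$, the triple $(\psi^-(x),x,\psi^+(x))$ starts in $B(s,1)$, ends in $B(t,1)$ and has steps of length at most $1$. Since $K^-$, $\Sigma$ and $K^+$ are disjoint, every Borel set $Z$ satisfies
$$
\mu\{x\in\Sigma:\text{the triple of }x\text{ meets }Z\}\le\mu(Z). \tag{11}
$$

**Step 2:** We transfer the routing to the network. Let $a=1-3\delta$ and $\hat p=p_i/\|p_i\|$. Scale the construction by $a$, and place it so that $t=p_i-2\delta\hat p$ and $s=t-a\hat p$. The disk becomes $B(c,a)$ with $c=(s+t)/2$. Let $w$ be the owner of $c$. For each triple, list the owners of its three points, followed by $i$.

Consecutive owners are within $a+2h\le1$ of each other. The last owner is within $a+2\delta+h\le1$ of $p_i$. All three owners, as well as $i$, lie in $\mathcal N_w$. Since $s$ is a positive multiple of $\hat p$, we have $B(s,a)\subseteq B(0,\|t\|)$. So the first owner has norm at most $\|t\|+h\le\|p_i\|-\delta$.

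Erasing loops turns each list into a path with property 1. Give each path a weight equal to $\Delta/(1+h)$ times the measure of the points $x$ that produce it. Property 2 follows from (11) with $Z=Q_j$. Property 3 holds because the scaled slab has measure $2\rho_2a^2$.

**Step 3:** Suppose $\|p_i\|\ge2$. If $\psi^+(x)=x$, the path already has at most two hops. Otherwise, in the coordinates of Step 1, (10) gives
$$\|x+(3/2,0)\|^2=\|x\|^2+3x_1+9/4<4\|x\|^2\le4 .$$
After placement, this says that $x\in B(t-2a\hat p,2a)$. That ball lies in $B(0,\|t\|)$ because $\|t\|\ge2a$. We may therefore omit $\psi^-(x)$ and start the path at the owner of $x$. ∎

Call a set of messages received by $i$ *packed* if the following holds for some $w\in\mathcal N_i$. Those of its paths that lie in $\mathcal N_w$ admit nonnegative weights of total greater than $f$, with weight at most $1$ through each node other than $i$. This is a fractional form of the disjoint-path test of Bhandari and Vaidya (2005).

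**Theorem 2.** Consider an $(h,\Delta)$-uniform network in the plane under Assumptions 1–3. Let $h\le\delta<1/3$ and
$$f<\rho_2\Delta\,\frac{(1-3\delta)^2}{1+h}.$$
Run Update Rule 1 with $l=3$ and with "packed" in place of "certified". Then every normal interior follower satisfies (6) after finitely many steps, and each step takes time polynomial in $\Delta$. Followers with $\|p_i\|\ge2$ need only the messages of at most two hops.

**Proof:** An $f$-local set not containing $i$ has at most $f$ nodes in $\mathcal N_w$. It therefore meets paths of total weight at most $f$. So packed sets are certified, and (7) holds.

The paths of Lemma 4 start in lower layers and have total weight greater than $2f$. Those that avoid $\mathcal A$ retain weight greater than $f$, so their messages are packed. This gives (8), and Steps 2 and 3 of the proof of Theorem 1 yield (6).

There are $O(\Delta^3)$ messages. Each candidate value of $\phi_i[k]$ is tested by $O(\Delta)$ linear programs with $O(\Delta^3)$ variables. ∎

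With $\delta=h$, three hops thus attain the threshold up to $O(h\Delta)$.

### 4.3 An Algorithm without Path Enumeration

In any dimension, agents that know nearby positions can approach the threshold without listing paths or searching for covers. The constant below is very large, but it is independent of the density and the size of the network.

**Proposition 3.** For every $q$ and $\varepsilon>0$, there are $h_0>0$ and $K$ with the following property. Let Assumptions 1 and 2 hold, with $h\le h_0$ and $f\le(\rho_q-\varepsilon)\Delta$. Suppose each agent knows the nominal positions of the agents within distance $K$. Then (6) with $\delta=1$ is achieved by an algorithm in which each agent broadcasts at most $K$ numbers and makes at most $K\Delta$ comparisons per sampling period.

**Proof:** Choose $b\in(0,1/8]$ and an integer $M\ge2$ such that
$$(\rho_q-\varepsilon)\frac{1+b}{1-1/M}<\rho_q(1-4b)^q .$$
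Put $h_0=b$, $a=1-2h-2b$ and $L=2\cdot7^q$. Tile space by cubes of diameter $b$. A *block* is the set of nodes in one nonempty cube. A *profile* $\pi$ assigns a number in $\{1/M,2/M,\dots,1\}$ to each block. It is *admissible* if
$$\sum_{\mathcal C\subseteq\mathcal N_w}\big(\pi(\mathcal C)-1/M\big)|\mathcal C|\le f\quad\text{for all }w,$$
where the sum is over blocks.

For each profile $\pi$, each normal agent $j$ starts with $y_j(\pi)=z_j[k]$ and performs $L$ rounds. In each round, it broadcasts $y_j(\pi)$. From each block $\mathcal C\subseteq\mathcal N_j$, it discards the $\lfloor\pi(\mathcal C)|\mathcal C|\rfloor$ smallest reports. It then replaces $y_j(\pi)$ by the minimum of its own value and all remaining reports. After the last round, a non-direct follower $i$ sets $\phi_i[k]$ to the maximum of $y_i(\pi)$ over admissible profiles. The rest of Update Rule 1 is unchanged.

To prove (7), let $\pi^*$ be the smallest profile with $\pi^*(\mathcal C)|\mathcal C|\ge|\mathcal A\cap\mathcal C|$ for all blocks. It is admissible, because $(\pi^*(\mathcal C)-1/M)|\mathcal C|\le|\mathcal A\cap\mathcal C|$. Under $\pi^*$, every remaining report is at least as large as some normal report. Induction on the rounds gives (7).

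To prove (8), fix an admissible $\pi$. Call a block *open* if it has more than $\pi(\mathcal C)|\mathcal C|$ normal nodes. Let $\mathcal Z$ be the union of the other blocks. Each of these satisfies
$$(1-1/M)|\mathcal C|\le|\mathcal A\cap\mathcal C|+(\pi(\mathcal C)-1/M)|\mathcal C| .$$
Take $s,t$ as in (5), and let $w$ own a point $c\in[s,t]$. Every block with a cell meeting $B(c,a)$ is contained in $\mathcal N_w$. Summing the last inequality gives
$$\mu\big(Q(\mathcal Z)\cap B(c,a)\big)\le\frac{2f(1+h)}{(1-1/M)\Delta}<2\rho_qa^q .$$

By Lemma 2, there is a sequence of at most $L$ open blocks with the following properties. The first lies in $B(s,1)$, the last lies in $\mathcal N_i$, and any two nodes of consecutive blocks are within $a+2h+2b=1$ of each other.

Let $\bar y$ be the right side of (8). The normal nodes of the first block start with values at most $\bar y$. If the normal nodes of an open block all report at most $\bar y$, then some report at most $\bar y$ survives the discarding. So the bound advances by one block per round and reaches $i$. This proves (8), and hence (6).

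Finally, $y_j(\pi)$ depends only on the restriction of $\pi$ to the blocks within distance $L$ of $p_j$. The number of such restrictions is bounded in terms of $q$ and $\varepsilon$. A restriction comes from an admissible profile exactly when its extension by $1/M$ is admissible, which can be checked locally in advance. With linear-time selection, each round needs $O(\Delta)$ comparisons per restriction. ∎

## 5 Resilience Threshold for Second-Order MASs

We now consider followers with dynamics
$$x_i[k+1]=x_i[k]+Tv_i[k],\qquad v_i[k+1]=v_i[k]+Tu_i[k]+T\sigma_i[k],$$
where $|\sigma_i[k]|\le\bar\sigma$. The leader is a double integrator that satisfies Assumption 1.

**Update Rule 2.** Fix $0<\alpha\le1/T$. Each normal follower runs Algorithm 1 and applies
$$u_i[k]=-\alpha^2\big(x_i[k]-z_i[k]\big)-2\alpha v_i[k],$$
or $u_i[k]=0$ if $z_i[k]=+\infty$. Velocities are not exchanged.

### 5.1 Convergence Analysis

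**Theorem 3.** Consider an $(h,\Delta)$-uniform network of second-order agents under Assumptions 1–3. If $f\ge(\rho_q+C_qh)\Delta$, no deterministic strategy solves Problem 1. If (4) holds, then under Update Rule 2 with $l=2\cdot5^q$, every normal interior follower satisfies
$$\limsup_{k\to\infty}|x_i[k]-x_d[k]|\le2\lceil\|p_i\|/\delta\rceil\theta T+\frac{2\bar v}{\alpha}+\frac{\bar\sigma}{\alpha^2}$$
with $\delta=1$. The same bound holds for the estimators of Theorem 2 and Proposition 3, under their hypotheses and with their values of $\delta$.

**Proof:** *(Necessity)* Give the leader initial velocity $\pm\bar v$ and zero input. The two executions in the proof of Theorem 1 apply unchanged.

*(Sufficiency)* The estimates do not depend on the dynamics of the followers, so (9) holds. Put $\xi_i=x_i+v_i/\alpha$. For large $k$, substitution gives
$$
\begin{aligned}
\xi_i[k+1]&=(1-\alpha T)\xi_i[k]+\alpha Tz_i[k]+T\sigma_i[k]/\alpha,\\
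x_i[k+1]&=(1-\alpha T)x_i[k]+\alpha T\xi_i[k].
\end{aligned}
$$
Subtract $x_d[k+1]$ from both equations. Since $0\le1-\alpha T<1$, the first yields
$$\limsup_{k\to\infty}|\xi_i[k]-x_d[k]|\le2n_i\theta T+\bar v/\alpha+\bar\sigma/\alpha^2 .$$
The second adds at most $\bar v/\alpha$ to this bound. ∎

### 5.2 Reliable Broadcast and Discussion of Related Works

In reliable broadcast, every normal node must eventually commit to the value of a normal source, and never to another value. The next result settles the leading constants that Bhandari and Vaidya (2005) left open.

**Corollary 1.** Consider the infinite synchronous grid $\mathbb Z^q$ with Euclidean range $r\to\infty$, without collisions or signatures. The largest number of Byzantine nodes per neighborhood for which deterministic reliable broadcast is possible is
$$\rho_q\omega_qr^q+O(r^{q-1}).$$
This holds both for point-to-point links and for radio transmissions that all neighbors hear identically. For crash faults, the number is $2\rho_q\omega_qr^q+O(r^{q-1})$. In the plane, the two thresholds are
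$$\Big(\frac\pi6+\frac{\sqrt3}4\Big)r^2+O(r)\qquad\text{and}\qquad\Big(\frac\pi3+\frac{\sqrt3}2\Big)r^2+O(r).$$

**Proof:** Use the parameters of Example 1. Direct neighbors commit to the value received from the source. Committed nodes announce their value along paths of at most $2\cdot5^q$ hops. Any other node commits to a value once the announcements of that value are certified.

A certified set contains a true announcement by a normal node. So there is no first round in which a normal node commits wrongly. Under (4), apply Proposition 1 to a large enough box around the source. Induction on the layer shows that every normal node commits.

The partition of the slab in the proof of Theorem 1 also works in the infinite grid. The two executions, now with different source values, prove impossibility. Each adversary only reproduces a normal transmission, so the argument covers radio links.

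For crash faults, repeat the proof of Proposition 1 with $\mathcal Z=\mathcal A$. It shows that flooding succeeds when $f$ is less than twice the right side of (4). Conversely, crashing the whole slab disconnects the grid, and this takes at most $(2\rho_q+O(h))\Delta$ faults per neighborhood. ∎

**Remark 3.** The sufficiency proof of Theorem 1 uses the Euclidean norm only in Lemma 1. For an arbitrary norm, Lovász and Simonovits (1993) proved the following. If two parts of a convex body of diameter $D$ are at distance at least $a$, then the remainder has at least $2a/(D-a)$ times the volume of the smaller part. With $D=2a$, this gives Lemma 1 with $1/4$ in place of $\rho_q$. Hence every norm tolerates the fraction $1/4-O(h)$. Square neighborhoods, whose threshold is $1/4$ (Koo, 2004; Bhandari and Vaidya, 2005), are therefore a worst case among all norms.

## 6 Numerical Examples

The table evaluates our formulas in the limit $h\to0$. Each entry is a fraction of the neighborhood size. For the last column, note that the cap $\{x_1\ge1/2\}$ of the unit ball lies in a ball of radius $\sqrt3/2$, so $1/2-\rho_q\le(3/4)^{q/2}$.

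| | $q=2$ | $q=3$ | $q\to\infty$ |
|---|---|---|---|
| Robust following condition, $l\ge2$ (Remark 1) | $\le1/8$ | $\le1/16$ | $0$ |
| One-hop condition (Proposition 2) | $\le0.253$ | $\le5/21$ | $0$ |
| Exact threshold (Theorem 1) | $0.3044\ldots$ | $11/32$ | $1/2$ |

The sufficient conditions are explicit at finite density. On the planar grid with $r=20$, Theorem 1 tolerates $f=319$, and Theorem 2 with $\delta=h$ tolerates $f=295$. For $r=100$, these values are $9232$ and $9100$. The earlier asymptotic estimate $0.23\pi r^2$ is about $289$ and $7226$ in the two cases.

## 7 Conclusion

We have determined the limiting fraction of Byzantine agents per neighborhood that a dense uniform Euclidean network can tolerate while its interior followers track a moving leader. A flat barrier is asymptotically the best attack, and a bounded number of relay hops defeats every attack below its cost. In the plane and in space, the threshold is strictly higher than what the one-hop condition allows. The same constant governs reliable broadcast in the Euclidean radio grid.

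Three questions remain. We do not know whether two hops suffice in the plane for followers within two ranges of the leader. For $q\ge3$, our hop and message bounds are too large for practical use. Finally, the threshold is open when only the neighborhoods of normal agents are constrained and adversaries may fill entire regions.

## References

Bhandari, V., and Vaidya, N. H. (2005). On reliable broadcast in a radio network. *Proc. ACM PODC*, 138–147.

Bhandari, V., and Vaidya, N. H. (2010). Reliable broadcast in radio networks with locally bounded failures. *IEEE Trans. Parallel and Distributed Systems*, 21(6), 801–811.

Dolev, D. (1982). The Byzantine generals strike again. *Journal of Algorithms*, 3(1), 14–30.

Koo, C.-Y. (2004). Broadcast in radio networks tolerating Byzantine adversarial behavior. *Proc. ACM PODC*, 275–282.

LeBlanc, H. J., Zhang, H., Koutsoukos, X., and Sundaram, S. (2013). Resilient asymptotic consensus in robust networks. *IEEE J. Selected Areas in Communications*, 31(4), 766–781.

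Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lovász, L., and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4(4), 359–412.

Lu, H., Liu, J., and Ren, K. (2024). Byzantine consensus in wireless networks. Cryptology ePrint Archive, Paper 2024/2017.

Pagourtzis, A., Panagiotakos, G., and Sakavalas, D. (2017). Reliable broadcast with respect to topology knowledge. *Distributed Computing*, 30(2), 87–102.

Pelc, A., and Peleg, D. (2005). Broadcasting with locally bounded Byzantine faults. *Information Processing Letters*, 93(3), 109–115.

Pirani, M., Mitra, A., and Sundaram, S. (2022). A survey of graph-theoretic approaches for analyzing the resilience of networked control systems. arXiv:2205.12498.

Rezaee, H., Parisini, T., and Polycarpou, M. M. (2021). Resiliency in dynamic leader-follower multiagent systems. *Automatica*, 125, 109384.

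Su, L., and Vaidya, N. H. (2017). Reaching approximate Byzantine consensus with multi-hop communication. *Information and Computation*, 255, 352–368.

Tseng, L., Vaidya, N. H., and Bhandari, V. (2015). Broadcast using certified propagation algorithm in presence of Byzantine faults. *Information Processing Letters*, 115(4), 512–514.

Usevitch, J., and Panagou, D. (2020). Resilient leader-follower consensus to arbitrary reference values in time-varying graphs. *IEEE Trans. Automatic Control*, 65(4), 1755–1762.

Yuan, L., and Ishii, H. (2024). Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays. arXiv:2411.09954.

Yuan, L., and Ishii, H. (2025). Dynamic leader-follower consensus with adversaries: A multi-hop relay approach. arXiv:2511.19327.

Zhang, Y., and Li, S. (2017). Distributed biased min-consensus with applications to shortest path planning. *IEEE Trans. Automatic Control*, 62(10), 5429–5436.
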